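# Learning under a natural direct effect constraint requires $2+\sqrt2$ moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabi, Hejazi, van der Laan and Benkeser give a closed form for the best squared-error predictor under a causal constraint. It is valid whenever the gradient of the constraint has a finite second moment. We determine when this predictor can be learned. For the average total effect, two moments are enough. For the natural direct effect, an estimator that attains the optimal risk and satisfies the constraint in the limit, at every distribution whose gradient has $p$ moments, exists if and only if $p\ge 2+\sqrt2$. For path-specific effects that are neither total nor direct effects, no moment condition on the gradient is enough. The lower bounds concern convergence at one fixed distribution, with no rate or uniformity required. They hold with a known regression function, a Gaussian covariate and infinitely differentiable nuisance parameters. All three results follow from one necessary and sufficient condition: a convex function must fit between the conditional second moment of the gradient and the moment assumed to be finite. When it does, a single plug-in estimator is consistent.

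## 1 Introduction

Prediction rules are often required to respect a causal restriction, such as the absence of a direct effect of a sensitive attribute (Nabi and Shpitser, 2018). The restriction depends on the unknown distribution, so it must be learned along with the rule. Without a restriction, the basic question of consistency was settled by Stone (1977): one regression estimator attains the optimal mean squared error at every distribution for which that error is finite. It is natural to ask whether the same holds under a causal constraint.

Nabi et al. (2024) show that the optimal constrained predictor is the regression function minus a multiple of the constraint gradient $\kappa$. Nabi and Benkeser (2024) extend this to path-specific effects. The formula needs only that $\kappa$ be nonzero and square integrable. The statistical guarantee needs more. Theorem 3 of Nabi et al. (2024) takes consistent nuisance estimates as given, its proof uses a bounded gradient, and the causal examples assume uniform positivity. This leaves open how far the guarantee extends toward the full model on which the parameter is defined.

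Other work does not answer this question. Chamon and Ribeiro (2020) and Rahimi et al. (2026) study constraints that are expectations of known losses, and these involve no unknown weights. Chzhen and Schreuder (2022) and Zeng et al. (2024) obtain minimax rates under demographic parity. Chernozhukov et al. (2022) and Liu et al. (2024) estimate the weights of mediation analysis, but do not characterize when this is possible. The classical negative results in causal inference rule out uniform consistency (Robins and Ritov, 1997) or root-$n$ rates (Khan and Tamer, 2010). They leave room for consistency at each fixed distribution.

We show that even this weak property can fail, and we locate the boundary exactly. Our contributions are the following. (i) *A necessary and sufficient condition for consistent constrained learning.* It covers a general class of linear constraints and moment assumptions. (ii) *Sharp thresholds for path-specific effects.* The number of moments required is $2$ for total effects and $2+\sqrt2$ for direct effects. For the remaining effects, no number suffices. (iii) *A lower bound in which the constraint is violated in full.* Below the threshold, any method with optimal risk at smooth, uniformly positive distributions leaves essentially the whole effect in place at some fixed distribution, for infinitely many sample sizes.

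The proofs draw on established ideas. Diagonal and topological arguments against pointwise consistency go back to Le Cam and Schwartz (1960), Dembo and Peres (1994) and Devroye and Lugosi (2002). Hiding subpopulations in a continuous covariate follows Robins and Ritov (1997). The link between rapid oscillation and convex envelopes is classical in the calculus of variations. To our knowledge, the criterion for constrained learning and the resulting thresholds are new.

## 2 Statistical estimation problem

***Unconstrained functional parameter.*** The data are $n$ independent draws of $(W,V,Y)\sim P$. Here $W\in\mathbb R^d$, $EY^2<\infty$, and $V$ takes values in a finite set $\mathcal V$. In the examples, $V$ collects the treatment and the mediators. Continuous mediators are treated in Section 4.2.

Write $\|\cdot\|_P$ for the $L^2(P)$ norm and $\psi_P=E_P(Y\mid V,W)$. The risk of a real-valued predictor $\psi$ is
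$$R_P(\psi)=E_P\{Y-\psi(V,W)\}^2=R_P(\psi_P)+\|\psi-\psi_P\|_P^2 .$$

***Constrained functional parameter.*** Let $\mathcal S$ be the set of strictly positive probability vectors on $\mathcal V$, and let $\eta_P(w)$ be the law of $V$ given $W=w$. For a known continuous map $c:\mathcal S\to\mathbb R^{\mathcal V}$, consider the constraint $\Theta_P(\psi)=0$, where
$$\Theta_P(\psi)=E_P\sum_{v}c_v\{\eta_P(W)\}\,\psi(v,W).$$
Define
$$D_v(\eta)=c_v(\eta)/\eta_v,\qquad F(\eta)=\sum_v\eta_vD_v(\eta)^2 .$$
The gradient of the constraint is $\kappa_P(v,w)=D_v\{\eta_P(w)\}$. It satisfies $\Theta_P(\psi)=E_P(\kappa_P\psi)$ and $\|\kappa_P\|_P^2=E_PF\{\eta_P(W)\}$.

When $0<\|\kappa_P\|_P<\infty$, orthogonal projection gives the constrained minimizer (Nabi et al., 2024, Corollary 1):
$$\psi_P^*=\psi_P-\frac{\Theta_P(\psi_P)}{\|\kappa_P\|_P^2}\,\kappa_P,\qquad \|\psi_P^*-\psi_P\|_P=\frac{|\Theta_P(\psi_P)|}{\|\kappa_P\|_P}.\tag{1}$$

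***Consistency.*** An estimator $\hat\psi_n(v,w)$ is any jointly measurable function of $(v,w)$, the sample and an independent random seed. We call it *risk-optimal at $P$* if $\{R_P(\hat\psi_n)-R_P(\psi_P^*)\}_+\to0$ in probability. We call it *consistent at $P$* if, in addition, $\Theta_P(\hat\psi_n)\to0$ in probability.

## 3 Methods

### 3.1 Assumptions

We express a moment assumption by a continuous function $H:\mathcal S\to\mathbb R$ with $H\ge\max(1,F)$. The model $\mathcal M(H)$ contains every $P$ such that
$$E_PY^2<\infty,\qquad \eta_P(W)\in\mathcal S\ \text{ a.s.},\qquad \|\kappa_P\|_P>0,\tag{A1}$$
$$E_PH\{\eta_P(W)\}<\infty .\tag{A2}$$

The main case is $H(\eta)=\sum_v\eta_v\Phi(|D_v(\eta)|)$, where $\Phi$ is continuous and nondecreasing with $\Phi(t)\ge\max(1,t^2)$. Then (A2) says that $E_P\Phi(|\kappa_P|)<\infty$. We write $\mathcal M_\Phi$ for this model, and $\mathcal M_p$ when $\Phi(t)=\max(1,t^p)$ with $p\ge2$.

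### 3.2 Characterizing learnable constraints

**Theorem 1.** *The following are equivalent.*

*(i) Some estimator is consistent at every $P\in\mathcal M(H)$.*

*(ii) Some estimator $\kappa_n$ satisfies $\|\kappa_n-\kappa_P\|_P\to0$ in probability at every $P\in\mathcal M(H)$.*

*(iii) There are a convex function $G$ on $\mathcal S$ and a constant $C$ such that $F\le G\le CH$.*

All proofs are in the supplementary materials. Statement (ii) is condition C2 of Nabi et al. (2024), required throughout the model. If that condition cannot be met, then no other method succeeds either.

Condition (iii) is equivalent to
$$\sup\ \frac{F\big(\sum_it_i\eta_{(i)}\big)}{\sum_it_iH(\eta_{(i)})}<\infty,\tag{2}$$
where the supremum is over finite mixtures of points $\eta_{(i)}\in\mathcal S$ with weights $t_i$. Convexity gives (2) from (iii). For the converse, take $G$ to be a multiple of the convex envelope $\eta\mapsto\inf\{\sum_it_iH(\eta_{(i)}):\sum_it_i\eta_{(i)}=\eta\}$.

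Condition (2) limits how much the gradient can grow when subpopulations are pooled. By (1), a rare stratum with a very large gradient makes the constraint almost free, and a risk-optimal estimator must eventually rely on that stratum. If the large gradient is an artifact of pooling, the estimator has then corrected almost nothing.

To state the lower bound, fix $\eta^\circ\in\mathcal S$ and $\mu:\mathcal V\to[0,1]$ with $\theta^\circ=\sum_vc_v(\eta^\circ)\mu(v)\ne0$. For measurable $\eta:\mathbb R\to\mathcal S$, let $P_\eta$ be the law under which
$$W\sim N(0,I_d),\qquad V\mid W\sim\eta(W_1),\qquad Y\mid V,W\sim N(\mu(V),1).$$
Call $\eta$ *regular* if it is infinitely differentiable and equals $\eta^\circ$ outside a bounded interval. Regular laws satisfy uniform positivity and have bounded gradients.

**Theorem 2.** *Suppose that (2) fails and that $\hat\psi_n$ is risk-optimal at $P_\eta$ for every regular $\eta$. Then for each $\varepsilon>0$ there is an infinitely differentiable $\eta$ such that $P=P_\eta\in\mathcal M(H)$,*
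$$E_PH\{\eta_P(W)\}\le H(\eta^\circ)+\varepsilon,\qquad |\Theta_P(\psi_P)-\theta^\circ|\le\varepsilon,$$
*and, along a set of sample sizes of upper density one,*
$$\|\hat\psi_n-\psi_P\|_P\to0\quad\text{and}\quad\Theta_P(\hat\psi_n)\to\Theta_P(\psi_P)\quad\text{in probability.}$$

### 3.3 Estimation of the constrained functional parameter

One estimator, not depending on $H$, proves the positive part of Theorem 1. Let $\mathcal A_n$ be nested finite partitions of $\mathbb R^d$ that generate the Borel sets and have at most $n^{1/8}$ cells. Let $\hat\eta_n(w)$ be the empirical law of $V$ in the cell containing $w$.

Put $\Delta_n=(|\mathcal V|+1)n^{-1/12}$. Choose $\tau_n\downarrow0$ so slowly that, for large $n$, we have $\Delta_n\le\tau_n^2$ and
$$|D(\eta)-D(\eta')|_\infty\le\tau_n\quad\text{whenever }\min_v\eta_v\ge\tau_n\text{ and }|\eta-\eta'|_\infty\le\Delta_n .$$
This is possible because $D$ is uniformly continuous on compact subsets of $\mathcal S$.

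Retain a cell if its empirical probability is at least $n^{-1/4}$ and $\min_v\hat\eta_{n,v}\ge\tau_n$ there. Set $\kappa_n(v,w)=D_v\{\hat\eta_n(w)\}$ on retained cells and $\kappa_n=0$ elsewhere.

By Stone (1977), there is a regression estimator $\psi_n$ with $E\|\psi_n-\psi_P\|_P^2\to0$ for every distribution with Euclidean predictors and $EY^2<\infty$. Fit $\kappa_n$ and $\psi_n$ on one half of the sample, and let $P_n'$ be the empirical measure of the other half. With $0/0=0$, the estimator is
$$\psi_n^*=\psi_n-\frac{P_n'(\kappa_n\psi_n)}{P_n'\kappa_n^2}\,\kappa_n .\tag{3}$$

### 3.4 On inequality constraints, known bounds and cross-entropy

Relaxing the constraint to $|\Theta_P(\psi)|\le\theta_{\max}$ does not avoid the lower bound. An estimator with optimal risk for the relaxed problem is risk-optimal in our sense. Theorem 2 therefore shows that it violates any bound $\theta_{\max}<|\theta^\circ|$.

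Two other changes to the problem do avoid it.

**Proposition 1.** *(a) Given $p>2$ and a number $L$, some estimator is consistent at every $P$ satisfying (A1) and $E_P|\kappa_P|^p\le L$.*

*(b) Let $Y$ be binary, and use cross-entropy risk with predictors in $[0,1]$. Suppose that $c$ is bounded and $\sum_vc_v=0$. Then there is an estimator such that, at every $P$ satisfying (A1), its constraint value tends to zero and its risk is asymptotically at most the constrained infimum, almost surely.*

## 4 A class of constraints with explicit moment thresholds

Let $V=(X,M_1,\dots,M_K)\in\{0,1\}^{K+1}$ consist of a treatment and $K\ge0$ ordered mediators. A nonzero pattern $s\in\{0,1\}^{K+1}$ specifies the treatment value passed to each mediator and, in its last entry, to the predictor. Put
$$Q^s(m\mid w)=\prod_{j=1}^KP(M_j=m_j\mid X=s_j,\ m_1,\dots,m_{j-1},\ w).$$
The path-specific constraint (Nabi and Benkeser, 2024) is
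$$\Theta_P(\psi)=E_P\sum_m\big\{\psi(s_{K+1},m,W)\,Q^s(m\mid W)-\psi(0,m,W)\,Q^{0}(m\mid W)\big\}.$$
It has the form of Section 2, with $c$ bounded and $\sum_vc_v=0$. Write $p_*=2+\sqrt2$.

**Theorem 3.** *Exactly one of the following cases applies.*

*(a) If $s=(1,\dots,1)$, the estimator (3) is consistent throughout $\mathcal M_2$.*

*(b) If $s=(0,\dots,0,1,\dots,1)$ contains both symbols, the estimator (3) is consistent throughout $\mathcal M_{p_*}$. If $\Phi(t)=o(t^{p_*})$ as $t\to\infty$, no estimator is consistent throughout $\mathcal M_\Phi$.*

*(c) If a 1 precedes a 0 in $s$, no estimator is consistent throughout $\mathcal M_\Phi$, whatever $\Phi$ is.*

### 4.1 Average total effect

In case (a), $F=1/g+1/(1-g)$ with $g=P(X=0\mid W)$. This function is convex, so pooling cannot inflate it. The constrained predictor can be learned under the same moment condition that defines it.

### 4.2 Natural direct effect

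Case (b) is the natural direct effect with respect to an initial block of mediators. Apply Theorem 2 with $K=1$, $\mu(x,m)=x$ and $\Phi(t)=\max\{1,t^2,t^{p_*}/\log(e+t)\}$. Every law $P_\eta$ then has direct effect exactly one.

**Corollary 1.** *Let $W$ be standard normal, let $X$ and $M$ be binary, and let $Y=X+N(0,1)$, with all of this known. Suppose that $\hat\psi_n$ is risk-optimal at every regular law. Then there is a law $P$ with positive, infinitely differentiable nuisance parameters such that $E_P|\kappa_P|^p<\infty$ for all $p<2+\sqrt2$, and yet $\Theta_P(\hat\psi_n)\to1$ in probability along a set of sample sizes of upper density one.*

At this law the gradient is square integrable and never zero, so both standing assumptions of Nabi et al. (2024) hold.

The irrational exponent comes from an interaction between the two treatment arms. To display it, allow $M$ to take values in any Euclidean space. Let $P^x$ be the sub-probability law of $(M,W)$ on $\{X=x\}$. Assume that $EY^2<\infty$, that $P(X=0\mid W)>0$ almost surely, and that $P^0\ll P^1$. With $u=1/P(X=0\mid W)$ and $r=dP^0/dP^1$, the gradient is
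$$\kappa_P=X\,u\,r-(1-X)\,u .\tag{4}$$

**Theorem 4.** *Let $a,b\in[2,\infty)$. An estimator that is consistent at every such $P$ with*
$$E_P\{(1-X)|\kappa_P|^a\}<\infty,\qquad E_P\{X|\kappa_P|^b\}<\infty$$
*exists if and only if $(a-2)(b-2)\ge2$. On the model where $u$ is bounded, $b=2$ suffices.*

Setting $a=b$ recovers $2+\sqrt2$, so the threshold is the same for continuous and multivariate mediators.

### 4.3 Additional examples

Case (c) includes the indirect effect $s=(1,0)$, whose gradient does not control the weight of the treated arm. It also includes $s=(1,0,1)$. For that pattern the counterexample has $P(X=1\mid W)=1/2$, so randomizing the treatment does not help.

## 5 Discussion

For total effects, the consistency guarantee of Nabi et al. (2024) extends to all square-integrable gradients. For natural direct effects it extends to $2+\sqrt2$ moments, and no method can weaken this even by a logarithmic factor. For the remaining path-specific effects, assumptions beyond finite moments of the gradient are needed.

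The obstruction concerns what the data can reveal about overlap. Under the direct effect constraint, each class $\{E|\kappa_P|^3\le L\}$ admits a consistent estimator by Proposition 1, but their union does not. With fourth moments, the union does.

Our lower bounds use a continuous covariate, real-valued predictions, and nuisance parameters whose derivatives have no known bound. We have not studied rates above the threshold, or nonlinear constraints such as equalized risk.

---

# Supplementary Materials

Appendices A to D prove Theorems 1 to 4 in order. Appendix E proves Proposition 1. We write $P_n$ for the empirical measure.

## A Proof of Theorem 1

Let $\bar\eta_n=E\{\eta_P(W)\mid\mathcal A_n\}$ and $\bar\kappa_n(v,w)=D_v\{\bar\eta_n(w)\}$. By martingale convergence, $\bar\eta_n\to\eta_P$ and $\bar\kappa_n\to\kappa_P$ almost everywhere. Let $U_n$ be the union of the cells that are not retained.

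**Lemma 1.** *Under (A1), with probability one, $P(W\in U_n)\to0$ and, for large $n$, $|\hat\eta_n-\bar\eta_n|_\infty\le\Delta_n$ and $|\kappa_n-\bar\kappa_n|\le\tau_n$ outside $U_n$. In particular, $\kappa_n\to\kappa_P$ in $P$-measure.*

*Proof.* Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely, for large $n$,
$$\max_{v,\ A\in\mathcal A_n}|(P_n-P)(V=v,\ W\in A)|\le n^{-1/3}.\tag{5}$$
On a cell with empirical probability at least $n^{-1/4}$, this gives
$$|\hat\eta_n-\bar\eta_n|_\infty\le(1+|\mathcal V|)\,n^{-1/3}/n^{-1/4}=\Delta_n.$$
The bound on $\kappa_n-\bar\kappa_n$ follows from the choice of $\tau_n$. Finally,
$$P(W\in U_n)\le n^{1/8}\big(n^{-1/4}+|\mathcal V|n^{-1/3}\big)+P\big(\min_v\bar\eta_{n,v}<\tau_n+\Delta_n\big).$$
This tends to zero because $\bar\eta_n\to\eta_P\in\mathcal S$ almost everywhere. ∎

**(iii) implies (ii).** Since $\bar\eta_n$ is constant on cells, $\|\bar\kappa_n\|_P^2=EF(\bar\eta_n)$. Jensen's inequality gives
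$$0\le F(\bar\eta_n)\le G(\bar\eta_n)\le C\,E\{H(\eta_P)\mid\mathcal A_n\}.$$
The right side is uniformly integrable by (A2). Hence $\|\bar\kappa_n\|_P\to\|\kappa_P\|_P$. Together with convergence almost everywhere, this yields $\|\bar\kappa_n-\kappa_P\|_P\to0$. By Lemma 1, almost surely, for large $n$,
$$\|\kappa_n-\kappa_P\|_P\le\tau_n+\|\bar\kappa_n-\kappa_P\|_P+\|\kappa_P1_{U_n}\|_P\to0 .$$

**(ii) implies (i).** Use (3). The functions $\kappa_n\psi_n$ and $\kappa_n^2$ converge in $L^1(P)$, in probability, to $\kappa_P\psi_P$ and $\kappa_P^2$. Let $f_n$ be either function and let $f$ be its limit. Markov's inequality, conditional on the first half of the sample, gives $P_n'|f_n-f|\to0$ in probability. The law of large numbers gives $P_n'f\to Pf$. Thus $\|\psi_n^*-\psi_P^*\|_P\to0$ in probability. Both $R_P$ and $\Theta_P$ are continuous on $L^2(P)$, so $\psi_n^*$ is consistent.

**(i) implies (iii).** If (iii) fails, then $c$ is not identically zero, so suitable $\eta^\circ$ and $\mu$ exist. Every regular law belongs to $\mathcal M(H)$. Theorem 2 with $\varepsilon<|\theta^\circ|$ then contradicts (i). ∎

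## B Proof of Theorem 2

Let $\nu$ be the standard normal law on $\mathbb R$, and define
$$\rho(\eta,\xi)=\max_v\sup_{z}\Big|\int_{-\infty}^z(\eta_v-\xi_v)\,d\nu\Big| .$$
This pseudometric satisfies $\rho(\eta,\xi)\le\nu(\eta\ne\xi)$. Write $\|\cdot\|_\eta$ for $\|\cdot\|_{P_\eta}$, and $\mathbb P_\eta$ for the law of the sample and the seed.

**Lemma 2.** *Fix $n$, $\epsilon>0$ and a regular $\xi$. The map $\eta\mapsto\mathbb P_\eta(\|\hat\psi_n-\mu\|_\eta<\epsilon)$ is lower semicontinuous at $\xi$ with respect to $\rho$.*

*Proof.* Let $\rho(\eta^j,\xi)\to0$, and fix $v_1,\dots,v_n$. For integrals against the standard normal law on $\mathbb R^{dn}$, we claim that
$$\int f\prod_{i=1}^n\eta^j_{v_i}(w_{i1})\ \longrightarrow\ \int f\prod_{i=1}^n\xi_{v_i}(w_{i1})\tag{6}$$
for every integrable $f$. This is immediate for indicators of rectangles. Their span is dense in $L^1$ and the products are bounded by one, so the claim follows.

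Given the pairs $(V_i,W_i)$, the law of the outcomes and the seed does not depend on $\eta$. Hence (6) gives $\mathbb P_{\eta^j}(E)\to\mathbb P_\xi(E)$ for each fixed event $E$. Also, $\xi$ is bounded away from zero. So (6) with $n=1$ gives $\|f\|_{\eta^j}\to\|f\|_\xi$ whenever $\|f\|_\xi<\infty$.

Take $E=\{\|\hat\psi_n-\mu\|_\xi<\epsilon\}$ and $E_j=\{\|\hat\psi_n-\mu\|_{\eta^j}<\epsilon\}$. The indicator of $E\setminus E_j$ tends to zero pointwise. Every $\mathbb P_\eta$ is at most $|\mathcal V|^n$ times the law under which $V$ is uniform. By dominated convergence, $\mathbb P_{\eta^j}(E\setminus E_j)\to0$. Therefore $\liminf_j\mathbb P_{\eta^j}(E_j)\ge\mathbb P_\xi(E)$. ∎

We now construct regular functions $\eta^k$ and numbers $\delta_k$ by induction. They will satisfy $\delta_{k+1}\le\delta_k/2$ and $0<\delta_k\le\nu(k,k+1)/2$. Start from $\eta^0\equiv\eta^\circ$, $n_0=0$ and a small $\delta_1$. Put $B=H(\eta^\circ)+4$.

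At stage $k\ge1$, assume that $\eta^{k-1}=\eta^\circ$ on $[k,\infty)$ and that
$$\int H(\eta^{k-1})\,d\nu\le H(\eta^\circ)+2\sum_{j<k}\delta_j\le B .$$

**Step 1: a law at which the constraint is almost free.** Since (2) fails, there is a mixture $\bar\eta=\sum_it_i\eta_{(i)}$ with
$$F(\bar\eta)\ge h/\delta_k^2,\qquad h=\sum_it_iH(\eta_{(i)})\ge1 .$$
Choose a compact interval $I\subset(k,k+1)$ with $\nu(I)=\delta_k/h$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero outside $I$, and equal to one on at least half the mass of $I$. Then
$$\xi^k=\eta^{k-1}+\chi\,(\bar\eta-\eta^\circ)$$
is regular.

Let $\kappa$, $\Theta$, $\psi^*$ and the norm refer to $P_{\xi^k}$. We have
$$\|\kappa\|^2\ge\tfrac12\nu(I)F(\bar\eta)\ge\frac1{2\delta_k},\qquad|\Theta(\mu)|\le E|\kappa|\le B^{1/2}+\delta_k^{1/2}\|\kappa\| .$$
The last step applies the Cauchy–Schwarz inequality outside and inside $I$. By (1),
$$\|\psi^*-\mu\|\le(2B\delta_k)^{1/2}+\delta_k^{1/2}=:\epsilon_k/2 .$$

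Risk optimality at $P_{\xi^k}$ means that $\|\hat\psi_n-\mu\|^2\le\|\psi^*-\mu\|^2+o_P(1)$. So there is $n_k>(k-1)n_{k-1}$ such that $\mathbb P_{\xi^k}(\|\hat\psi_n-\mu\|<\epsilon_k)>1-1/k$ for all $n\ge n_k$. Apply Lemma 2 at finitely many sample sizes to obtain $\gamma_k>0$ with
$$\mathbb P_\eta\big(\|\hat\psi_n-\mu\|_\eta<\epsilon_k\big)>1-1/k\quad\text{if }\rho(\eta,\xi^k)<\gamma_k\text{ and }n_k\le n\le kn_k .\tag{7}$$

**Step 2: separating the mixture.** Cut $I$ into $N$ intervals of equal mass. In each such interval $J$, assign the value $\eta_{(i)}$ to a subinterval of mass $t_i\int_J\chi\,d\nu$, for every $i$. Assign $\eta^\circ$ to the rest of $J$. Let $\tilde\eta$ be the resulting function, equal to $\eta^{k-1}$ outside $I$.

The functions $\tilde\eta$ and $\xi^k$ have the same integral over each $J$. The value $\eta_{(i)}$ has been assigned total mass at most $t_i\nu(I)$. Hence
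$$\rho(\tilde\eta,\xi^k)\le1/N,\qquad\int H(\tilde\eta)\,d\nu\le\int H(\eta^{k-1})\,d\nu+\delta_k .$$

Take $N>2/\gamma_k$. Convolve $\tilde\eta-\eta^{k-1}$ with a smooth probability kernel supported near zero, and add the result to $\eta^{k-1}$ to obtain $\eta^k$. On $(k,k+1)$, its values lie in the convex hull of $\eta^\circ$ and the $\eta_{(i)}$. This hull is a compact subset of $\mathcal S$. By bounded convergence, a sufficiently narrow kernel gives
$$\rho(\eta^k,\xi^k)<\gamma_k/2,\qquad\int H(\eta^k)\,d\nu\le\int H(\eta^{k-1})\,d\nu+2\delta_k .$$
It also ensures that $\eta^k=\eta^{k-1}$ outside a compact subinterval of $(k,k+1)$ of mass at most $2\delta_k$. Complete the stage by setting
$$\delta_{k+1}=\min\{\delta_k/2,\ \gamma_k/8,\ \nu(k+1,k+2)/2\}.$$

**Step 3: the limit.** On each bounded interval the sequence $\eta^k$ is eventually constant. Its limit $\eta$ is therefore infinitely differentiable and takes values in $\mathcal S$. Put $P=P_\eta$.

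Fatou's lemma gives $\int H(\eta)\,d\nu\le H(\eta^\circ)+4\delta_1$. Since $\eta=\eta^\circ$ on $(-\infty,1]$, we have $\|\kappa_P\|_P>0$, and so $P\in\mathcal M(H)$. Moreover $\nu(\eta\ne\eta^\circ)\le4\delta_1$, which gives
$$|\Theta_P(\mu)-\theta^\circ|\le4\delta_1|\theta^\circ|+(4B\delta_1)^{1/2}.$$
Both bounds in the theorem hold when $\delta_1$ is small enough.

For every $k$,
$$\rho(\eta,\eta^k)\le2\sum_{j>k}\delta_j\le4\delta_{k+1}\le\gamma_k/2 .$$
Thus $\rho(\eta,\xi^k)<\gamma_k$, and (7) applies to $\eta$ for every $k$. Since $\epsilon_k\to0$, we obtain $\|\hat\psi_n-\mu\|_P\to0$ in probability along $\bigcup_k[n_k,kn_k]$, a set of upper density one. Finally, $\psi_P=\mu$ and
$$|\Theta_P(\hat\psi_n)-\Theta_P(\mu)|\le B^{1/2}\|\hat\psi_n-\mu\|_P .\qquad∎$$

Every law used in this proof takes its values among mixtures of $\eta^\circ$ and the chosen components $\eta_{(i)}$.

## C Proof of Theorem 3

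In the mixtures below, all mediators that are not mentioned are independent fair coins. They remain so after mixing and do not affect the gradient. As before, $h$ denotes the denominator in (2) and $\bar\eta$ denotes the mixture.

**Case (a).** The gradient is $(2x-1)/P(X=x\mid w)$. With $g=\sum_m\eta_{0,m}$, the function $F=1/g+1/(1-g)$ is convex. Take $G=F$ in Theorem 1.

**Case (b), sufficiency.** Let $m$ range over the values of the mediators that are assigned treatment 0. Let $\eta_{x,m}$ be the corresponding marginal probabilities, which are linear in $\eta$. Put $g=\sum_m\eta_{0,m}$ and $r_m=\eta_{0,m}/\eta_{1,m}$. The gradient is $-1/g$ when $x=0$ and $r_m/g$ when $x=1$. Therefore
$$F=\frac1g+\sum_m\eta_{0,m}\frac{r_m}{g^2}.$$
Young's inequality gives $r/g^2\le g^{-p}+r^{p/(p-2)}$. At $p=p_*$ we have $p/(p-2)=p-1$. Hence
$$F\le G:=2g^{1-p}+\sum_m\frac{\eta_{0,m}^{\,p}}{\eta_{1,m}^{\,p-1}} .$$
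The function $G$ is convex, because $x^p/y^{p-1}$ is the perspective of $x^p$. Also
$$H\ge g^{1-p}+\sum_m\eta_{1,m}(r_m/g)^p\ge G/2 .$$
So condition (iii) holds.

**Case (b), necessity.** Let $M=M_1$ and $t,\epsilon\in(0,1/2)$. Mix the following two components.

| Weight | $P(X=0)$ | $P(M=1\mid X=0)$ | $P(M=1\mid X=1)$ |
|---|---|---|---|
| $t$ | $1/2$ | $1/2$ | $\epsilon$ |
| $1-t$ | $t$ | $t\epsilon$ | $t\epsilon$ |

In the first component, $|\kappa|=1/\epsilon$ on $\{X=1,M=1\}$, which has probability $\epsilon/2$. In the second, $|\kappa|=1/t$ on $\{X=0\}$, which has probability $t$. Everywhere else $|\kappa|\le2$. Thus
$$h\le\Phi(2)+t\epsilon\,\Phi(1/\epsilon)+t\,\Phi(1/t).$$

In the mixture,
$$P(X=0)\le3t/2,\qquad P(X=0,M=1)\ge t/4,\qquad P(X=1,M=1)\le3t\epsilon/2 .$$
Consequently
$$F(\bar\eta)\ge\frac{P(M=1\mid X=0)^2}{P(X=1,M=1)}\ge\frac1{54\,t\epsilon},$$
and
$$\frac h{F(\bar\eta)}\le54\big\{t\epsilon\,\Phi(2)+t^2\epsilon^2\,\Phi(1/\epsilon)+t^2\epsilon\,\Phi(1/t)\big\}.\tag{8}$$
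Take $\epsilon=t^{\sqrt2}$. Then $t^2\epsilon^2=\epsilon^{p_*}$ and $t^2\epsilon=t^{p_*}$. If $\Phi(z)=o(z^{p_*})$, the right side of (8) tends to zero with $t$. So (2) fails.

**Case (c) with $s_{K+1}=1$.** There are $i<j\le K$ with $s_i=1$ and $s_j=0$. Write $L=M_i$ and $M=M_j$. Mix two components with equal weights. In both, $X$ is a fair coin and $M$ is independent of $(X,L)$.

| Weight | $P(L=1\mid X=0)$ | $P(L=1\mid X=1)$ | $P(M=1)$ |
|---|---|---|---|
| $1/2$ | $1/2$ | $t$ | $1/2$ |
| $1/2$ | $1/2$ | $1/2$ | $t$ |

Both components have $|\kappa|\equiv2$, so $h=\Phi(2)$. In the mixture, $P(L=1\mid X=1)\ge1/4$, $P(M=1\mid X=0,L=1)\ge1/4$ and $P(X=L=M=1)=t/4$. Therefore
$$F(\bar\eta)\ge\frac{(1/16)^2}{t/4}\to\infty\quad\text{as }t\to0,$$
and (2) fails. If $\eta^\circ$ is uniform, every law in Appendix B has $P(X=1\mid W)=1/2$.

**Case (c) with $s_{K+1}=0$.** Choose $j$ with $s_j=1$ and write $M=M_j$. With weight $t$, let $X$ and $M$ be independent fair coins. With weight $1-t$, let them be independent Bernoulli$(t)$ variables. Both components have $\kappa\equiv0$, so $h=\Phi(0)$.

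For small $t$, the mixture has $P(M=1\mid X=1)\ge1/6$, $P(X=0,M=1)\le2t$ and $P(M=1\mid X=0)\le4t$. Therefore
$$F(\bar\eta)\ge\frac{(1/6-4t)^2}{2t}\to\infty\quad\text{as }t\to0,$$
and (2) fails. ∎

## D Proof of Theorem 4

**Necessity.** Restrict to binary $M$ and take
$$H=1+\sum_m\eta_{0,m}|D_{0,m}|^a+\sum_m\eta_{1,m}|D_{1,m}|^b .$$
The calculation leading to (8) bounds $h/F(\bar\eta)$ by a constant times
$$t\epsilon+t^2\epsilon^{2-b}+t^{2-a}\epsilon .$$
If $(a-2)(b-2)<2$, choose $\beta>a-2$ with $\beta(b-2)<2$, and put $\epsilon=t^\beta$. All three terms tend to zero with $t$. Theorem 1 rules out a consistent estimator.

**Sufficiency.** The proof that (ii) implies (i) did not use finiteness of $\mathcal V$. It is therefore enough to estimate (4) in $L^2(P)$.

Let $\mathcal B_n$ be nested partitions of the space of $(M,W)$ that generate its Borel sets and refine $\mathcal A_n$. Let both sequences grow slowly enough that $\mathcal B_n$ has at most $n^{1/8}$ cells. On a cell $B\in\mathcal B_n$ lying over $A\in\mathcal A_n$, put
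$$\bar u_n=\frac{P(W\in A)}{P(W\in A,\ X=0)},\qquad\bar r_n=\frac{P^0(B)}{P^1(B)} .$$
Define $\bar\kappa_n$ by substituting these in (4). Then $\bar u_n=E_{P^0}(u\mid\mathcal A_n)$, so $\bar u_n\to u$ almost everywhere and in $L^a(P^0)$.

Since $\bar u_n\bar r_n=E_{P^1}(\bar u_nr\mid\mathcal B_n)$,
$$\|\bar u_n\bar r_n-ur\|_{L^2(P^1)}\le\|(\bar u_n-u)r\|_{L^2(P^1)}+\|E_{P^1}(ur\mid\mathcal B_n)-ur\|_{L^2(P^1)} .$$
The last term tends to zero by martingale convergence. By Hölder's inequality, the square of the first term satisfies
$$\int(\bar u_n-u)^2r\,dP^0\le\|\bar u_n-u\|_{L^a(P^0)}^2\ \|r\|_{L^{a/(a-2)}(P^0)} .\tag{9}$$

Because $u\ge1$,
$$\int r^{b-1}dP^0=\int r^b\,dP^1\le\int(ur)^b\,dP^1<\infty .$$
The condition $(a-2)(b-2)\ge2$ gives $a>2$ and $a/(a-2)\le b-1$. So (9) tends to zero. If instead $u$ is bounded and $b=2$, the left side of (9) tends to zero by dominated convergence. In either case $\|\bar\kappa_n-\kappa_P\|_P\to0$.

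Now retain a cell $B$ if $P_n^0(B)$ and $P_n^1(B)$ are both at least $n^{-1/4}$. Let $\kappa_n$ be the empirical version of $\bar\kappa_n$ on retained cells and zero elsewhere. As in (5), all the empirical probabilities involved are eventually within $n^{-1/3}$ of their expectations. Hence $\kappa_n/\bar\kappa_n=1+O(n^{-1/12})$ uniformly on retained cells.

The discarded set is $U_n^0\cup U_n^1$, where $U_n^x$ is the union of the cells with $P_n^x(B)<n^{-1/4}$. Counting cells shows that $P^x(U_n^x)\to0$. For any set $U$ of values of $(M,W)$,
$$\|\kappa_P1_U\|_P^2=\int_Uu^2(r+1)\,dP^0 .$$
This finite measure is absolutely continuous with respect to both $P^0$ and $P^1$. The discarded set therefore contributes $o(1)$, and $\|\kappa_n-\kappa_P\|_P\to0$ almost surely. ∎

## E Proof of Proposition 1

**Part (a).** Let $\kappa_n^T$ be $\kappa_n$ clipped to $[-T,T]$. Let $T_n$ be the largest $T\in\{0,\dots,n\}$ with $P_n|\kappa_n^T|^p\le L+1$.

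On a retained cell, $P_n(V=v,W\in A)\ge\tau_nn^{-1/4}$. By (5) and $\Delta_n\le\tau_n^2$, the true and empirical probabilities of these sets differ by a factor in $[1-\tau_n,1+\tau_n]$. The same then holds for $P|\kappa_n^T|^p$ and $P_n|\kappa_n^T|^p$, for every $T$.

For fixed $T$, Lemma 1 and bounded convergence give $\limsup_nP|\kappa_n^T|^p\le L$. Hence $T_n\to\infty$. So $\kappa_n^{T_n}$ converges to $\kappa_P$ in measure and is bounded in $L^p(P)$. Since $p>2$, it converges in $L^2(P)$. Use it in (3).

**Part (b).** Let $\Psi_n$ contain the predictors that are constant on the sets $\{v\}\times A$, $A\in\mathcal A_n$, and take values in $[1/n,1-1/n]$. Put $\Theta_n(\psi)=P_n(\kappa_n\psi)$. Minimize the empirical cross-entropy over $\{\psi\in\Psi_n:\Theta_n(\psi)=0\}$. This set is compact, and it contains the constant $1/2$ because $\sum_vc_v=0$.

For $\psi\in\Psi_n$,
$$\Theta_n(\psi)=\sum_{A\text{ retained}}P_n(W\in A)\sum_vc_v\{\hat\eta_n(A)\}\,\psi(v,A).$$
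Lemma 1, (5) and the boundedness and continuity of $c$ give $\sup_{\Psi_n}|\Theta_n-\Theta_P|\to0$. So the constraint value of the minimizer tends to zero. The version of (5) that also splits cells by $Y$ bounds the uniform error of the empirical risk by $2|\mathcal V|\,n^{1/8-1/3}\log n$, which tends to zero.

It remains to approximate any feasible $\psi$ of finite risk. Shrinking $\psi$ slightly toward $1/2$ preserves feasibility and, by convexity, increases its risk arbitrarily little. So assume that $\psi$ is bounded away from 0 and 1. Its cell averages $\psi^{(n)}(v,\cdot)=E\{\psi(v,W)\mid\mathcal A_n\}$ eventually lie in $\Psi_n$. Their risks converge to that of $\psi$, and $\Theta_n(\psi^{(n)})\to0$.

The cell averages of $1/2\pm\operatorname{sign}(\kappa_P)/4$ have $\Theta_n$ tending to $\pm E_P|\kappa_P|/4\ne0$. Mixing $\psi^{(n)}$ with one of them, with weight $o(1)$, makes $\Theta_n$ exactly zero and adds $o(1)$ to the risk. The minimizer therefore has risk at most that of $\psi$, plus $o(1)$. ∎
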